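\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\mg}{\mathsf{g}}
\newcommand{\mw}{\mathsf{w}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Bilinear control systems all of whose eigensets have fractal boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An eigenset of a bilinear control system in $\RR^d$ is a compact set $D\not\subset\{0\}$ whose orbit at each time $t>0$ is $e^{tR}D$, with $R$ fixed. Viscovini proved that one exists if the system is accessible on the sphere. We show that a regular one need not exist. For every $\varepsilon>0$ we construct a controllable bilinear system for which the boundary of every eigenset has Hausdorff dimension greater than $d-\varepsilon$. Its control range is a simplex, and both $d$ and the number of inputs depend on $\varepsilon$. Dimension $d$ cannot be forced: under Viscovini's hypothesis some eigenset always has a boundary of dimension less than $d$.
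\end{abstract}

\section{Introduction}
Let $\Sigma$ be a bilinear control system
\begin{equation}
\label{system}
\dot x=Ax+\sum_{i=1}^mu_iB_ix,\qquad x\in\RR^d,\quad u(t)\in U,
\end{equation}
with $U\subset\RR^m$ compact and convex, and let $\oo_t(D)$ be the set of endpoints of trajectories of duration $t$ that start in $D$. Viscovini \cite{Viscovini} calls a compact set $D\not\subset\{0\}$ an \emph{eigenset} if, for some $R\in\RR$,
\begin{equation}
\label{eigenset}
\oo_t(D)=e^{tR}D\quad\text{for all }t>0,
\end{equation}
and proves that an eigenset exists whenever the induced system $\widehat\Sigma$ on the unit sphere is accessible. The examples in \cite{Viscovini} are unions of triangles and a region under a spiral. They also show that a system can have many eigensets, so one may hope that at least one of them always has a reasonable boundary.

We show that the existence theorem cannot be improved in this way. For every $\varepsilon>0$ there is a system \eqref{system}, controllable in $\RR^d\setminus\{0\}$ and with $U$ a simplex, such that
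$$\dim_H\partial D>d-\varepsilon\quad\text{for every eigenset }D$$
(Theorem \ref{mainTheorem}). In particular, none of its eigensets is a countable union of convex sets, semialgebraic sets or Lipschitz domains, provided $\varepsilon\le1$. The loss of $\varepsilon$ is necessary: if $\widehat\Sigma$ is accessible, then some eigenset satisfies $\dim_H\partial D<d$ (Proposition \ref{upperBound}). In our examples $d$ and $m$ are large and depend on $\varepsilon$. We do not determine the smallest dimension in which a fractal boundary can be forced, nor whether one input suffices.

The convex relatives of eigensets, the norms of Barabanov \cite{Barabanov} and the invariant bodies of Protasov \cite{Protasov}, have Lipschitz boundaries by convexity. Their known defects are of a milder kind, such as the failure of strict convexity found by Morris \cite{Morris}. Lorenz \cite{Lorenz} and Cannarsa and Frankowska \cite{CannarsaFrankowska} prove regularity of reachable sets when the velocity sets satisfy an interior ball condition. Without such a condition, the closest earlier examples come from Carnot groups. Kirchheim and Serra Cassano \cite{KSC} found an intrinsically regular surface of Euclidean dimension $5/2$ in the Heisenberg group. Bellettini and Le Donne \cite{BellettiniLeDonne} found a set that is invariant under a half-space of horizontal fields and does not have locally finite Euclidean perimeter. Balogh, Tyson and Warhurst \cite{BTW} computed the Euclidean dimension of typical self-similar sets in Carnot groups, including jet spaces. In these works the rough set is chosen by hand, and the same geometry also admits smooth sets of the type considered. Here finitely many linear vector fields force every solution of \eqref{eigenset} to be rough.

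The construction has three steps. We first build a rough graph $\Gamma$ adapted to a chain of integrators, using self-similar sets in the manner of \cite{BTW} and random coefficients in the manner of Hunt \cite{Hunt}. Next we build a stable system that reads the digits of a point of $\Gamma$ from the past of the control and writes that point into the integrators. Small errors in the control have an effect of very high order, a mechanism related to Kupka's counterexample to Sard's theorem \cite{Kupka}. The system is made linear by passing to monomials, as in Brockett \cite{Brockett}. This leaves $\Gamma$ inside an invariant variety of large codimension, so the system is not accessible and the fractal is far too thin. The last step adds controls that spread $\Gamma$ in all the missing directions and make the system controllable, while keeping the resulting set on the boundary.

Section \ref{preliminaries} fixes notation and records a distance estimate. The three steps are carried out in Sections \ref{sectionGamma}, \ref{sectionAffine} and \ref{sectionBilinear}. The last of these ends with the main theorem and the upper bound.

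\section{Preliminaries}
\label{preliminaries}
Our systems are given by finite lists of matrices $M_0,\dots,M_m$, called \emph{modes}. Their trajectories solve $\dot x=\sum_ju_jM_jx$, where $u(t)$ is a probability vector depending measurably on $t$. This is \eqref{system} with $A=M_0$, $B_j=M_j-M_0$ and $U$ the standard simplex. The \emph{time spent} in a set of modes is the integral of the sum of their weights.

A system is \emph{accessible} if all forward and backward orbits have interior points. For analytic systems this is equivalent to the Lie algebra rank condition \cite{Jurdjevic}. A system is \emph{controllable} if each state can be reached from every other. A set $D$ is a \emph{star set} if $[0,1]D=D$. By linearity, if $D$ is an eigenset then so are $[0,1]D$ and $\lambda D$ for $\lambda\ne0$. Adding a multiple of the identity $I$ to $A$ changes $R$ but does not change the eigensets.

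We use two standard facts on Hausdorff dimension \cite[Chapters 4 and 7]{Falconer}. A compact set that carries a probability measure $\nu$ with $\iint|x-x'|^{-\gamma}d\nu\,d\nu<\infty$ has dimension at least $\gamma$. For compact sets, $\dim_H(X\times Y)\ge\dim_HX+\dim_HY$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. The constants may depend on the data already fixed, but never on the control or on the points involved.

Let $n\ge4$ and let $N$ be the shift on $\RR^n$, so that $Ne_j=e_{j+1}$ for $j<n$ and $Ne_n=0$. Define the distance $d_c(y,y')$ as the infimum of the cost $\int(|a_1|+|a_2|+|a_3|)$ over the solutions of
\begin{equation}
\label{horizontal}
\dot y=a_1(t)y+a_2(t)Ny+a_3(t)e_1
\end{equation}
that join $y$ to $y'$. For $(s,t,\beta)\in\RR\times\RR\times\RR^{n-2}$ put
$$\Psi_y(s,t,\beta)=e^se^{tN}y+\sum_{j=1}^{n-2}\beta_je_j.$$
The next proposition is a case of the ball-box theorem \cite{NSW} that can be checked directly.

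\begin{proposition}
\label{ballBox}
On $\RR^n$ we have
\begin{equation}
\label{holder}
d_c(y,y')\lesssim\max_{1\le j\le n}|y_j-y_j'|^{1/j}.
\end{equation}
There are bounded open neighborhoods $\NN$ of $e_{n-1}$ and $\mathcal V$ of $0$ such that, uniformly in $y\in\NN$, the map $\Psi_y$ is bi-Lipschitz on $\mathcal V$, its image contains $\NN$, and
$$d_c(y,\Psi_y(s,t,\beta))\asymp\max\{|s|,|t|,|\beta_1|,|\beta_2|^{1/2},\dots,|\beta_{n-2}|^{1/(n-2)}\}\quad\text{on }\mathcal V.$$
\end{proposition}
\begin{proof}
Following $Ny$ for time $-t$, then $e_1$ for time $a$, and then $Ny$ for time $t$ translates every point by $ae^{tN}e_1$ at cost $2|t|+|a|$. Inverting a Vandermonde matrix gives $\rho^je_j=\rho\sum_{k=0}^{n-1}a_{jk}e^{k\rho N}e_1$ with $a_{jk}$ independent of $\rho$. Hence translation by $\pm\rho^je_j$ costs $O(\rho)$, which proves both upper bounds.

At $y=e_{n-1}$ the vectors $y,Ny,e_1,\dots,e_{n-2}$ form a basis, so the inverse function theorem gives $\NN$ and $\mathcal V$. By variation of constants, a solution of \eqref{horizontal} of small cost $\ell$ ends at $e^se^{tN}y+\sum_{j\le n}\beta_je_j$ with $|s|,|t|\le\ell$ and $|\beta_j|\lesssim\ell^j$. The last two terms of the sum change the $\Psi_y$-coordinates by $O(\ell^{n-1})$. This proves the lower bound.
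\end{proof}

In particular $|y-y'|\lesssim d_c(y,y')$ on $\NN$. Put $Q=2+\sum_{j=1}^{n-2}j$. A $d_c$-ball of small radius $\rho$ centered at $y\in\NN$ has volume $\gtrsim\rho^Q$. Also, for all $\rho,\delta>0$,
\begin{equation}
\label{volume}
\begin{split}
\vol\{y'\in\NN;\ d_c(y,y')\le\rho,\ |y-y'|\le\delta\}&\lesssim\delta^{n-1}\min\{\delta,\rho^{n-2}\}\\
&\le\rho^2\delta^{\,n-2/(n-2)}.
\end{split}
\end{equation}

\section{Main results}
Fix $\varepsilon\in(0,1)$ and an integer $n\ge 4$ with $2/(n-2)<\varepsilon/3$.

\subsection{The set $\Gamma$}
\label{sectionGamma}
We construct a function on a Cantor set that varies very little with respect to $d_c$, but whose graph has almost full Euclidean dimension.

For an integer $l\ge2$, let $\II$ be the set of all $(s,t,\beta)\in[0,1)^n$ with $s,t\in l^{-1}\mathbb Z$ and $\beta_j\in l^{-j}\mathbb Z$. Its $l^Q$ elements are called \emph{digits}. To each digit $i=(s,t,\beta)$ we attach a number $c_i\in[0,1]$, chosen below, and the affine maps of $\RR\times\RR^n\times\RR$ given by
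$$\Lambda_i(\rho)(\alpha,Y,W)=\Big(\alpha+\rho s,\ e^{\rho tN}Y+\sum_{j=1}^{n-2}\rho^j\beta_je_j,\ W+\rho^2c_i\Big).$$
Given $\rho_0,r\in(0,1/2]$, put $\rho_j=\rho_0r^j$. For a sequence of digits $\omega=(\omega_0,\omega_1,\dots)$ define
$$\zeta_\omega=(\alpha_\omega,Y_\omega,W_\omega)=\lim_{j\to\infty}\Lambda_{\omega_j}(\rho_j)\cdots\Lambda_{\omega_0}(\rho_0)(1,e_{n-1},0),\qquad y_\omega=\alpha_\omega Y_\omega.$$
Let $\Gamma\subset\RR^{n+1}$ be the compact set of all pairs $(y_\omega,W_\omega)$.

\begin{lemma}
\label{separation}
One can choose $\rho_0,l,r$ so that the points $y_\omega$ form a compact subset of $\NN$, $|\II|\ge r^{-(Q-\varepsilon/3)}$, and $d_c(y_\omega,y_{\omega'})\asymp r^j$ whenever $\omega$ and $\omega'$ first differ at index $j$.
\end{lemma}
\begin{proof}
During the recursion $\alpha$ stays in $[1,2]$. One step at scale $\rho$ sends $y=\alpha Y$ to
$$y'=\Psi_y\big(\log(1+\rho s/\alpha),\ \rho t,\ ((\alpha+\rho s)\rho^j\beta_j)_j\big).$$
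Thus $d_c(y,y')\le C_1\rho$, and for small $\rho_0$ all these points stay in a compact subset of $\NN$.

Let $y',y''$ be obtained from the same $(\alpha,Y)$ with different digits. If the pairs $(s,t)$ differ, then $|y'-y''|\gtrsim\rho/l$ because $\Psi_y$ is bi-Lipschitz. Otherwise $y''=\Psi_{y'}(0,0,\tilde\beta)$ with $|\tilde\beta_j|\ge(\rho/l)^j$ for some $j$. In both cases $d_c(y',y'')\ge C_2\rho/l$. The constants $0<C_2\le C_1$ and $\rho_0$ do not depend on $l$ or $r$.

The later steps move each point by at most $2C_1r\rho$. With $r=C_2/(8C_1l)$, the distance between the two limits is therefore between $C_2\rho/(2l)$ and $4C_1\rho$. Finally, $l^Q\ge r^{-(Q-\varepsilon/3)}$ for large $l$.
\end{proof}

Fix these parameters. For any choice of the $c_i$ the lemma gives
\begin{equation}
\label{flatGraph}
|W_\omega-W_{\omega'}|\lesssim d_c(y_\omega,y_{\omega'})^2.
\end{equation}

\begin{proposition}
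\label{dimensionGamma}
For almost every choice of $(c_i)\in[0,1]^{\II}$, $\dim_H\Gamma>n+1-\varepsilon$.
\end{proposition}
\begin{proof}
Let $\nu$ be the law of $y_\omega$ when the digits are independent and uniform. By Lemma \ref{separation}, a $d_c$-ball of radius $\delta$ has $\nu$-measure $\lesssim\delta^{Q-\varepsilon/3}$. We claim that for $y\in\operatorname{supp}\nu$ and $\delta\lesssim\rho\lesssim1$,
\begin{equation}
\label{mass}
\nu\{y';\ d_c(y,y')\le\rho,\ |y-y'|\le\delta\}\lesssim\rho^2\delta^{\,n-2/(n-2)-\varepsilon/3}.
\end{equation}
We may assume that $\delta$ is small. In the intersection of this set with $\operatorname{supp}\nu$, take a maximal family of points that is $\delta$-separated for $d_c$. The balls of radius $\delta/3$ around them are disjoint and lie in the set in \eqref{volume}, with $\rho$ and $\delta$ multiplied by a constant. So there are $\lesssim\rho^2\delta^{\,n-2/(n-2)-Q}$ points. The balls of radius $\delta$ around them cover the intersection, and \eqref{mass} follows.

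Now take the $c_i$ independent and uniform, and put $\gamma=n+1-2\varepsilon/3$. Suppose that $\omega,\omega'$ first differ at index $j$. Then $W_\omega-W_{\omega'}$ is linear in the $c_i$, and the coefficient of $c_{\omega_j}$ is at least $\rho_j^2-\sum_{k>j}\rho_k^2\ge\frac23\rho_j^2$. Hence this difference has a density $\lesssim d_c(y_\omega,y_{\omega'})^{-2}$. Since $\gamma>1$,
$$\mathbb E\,\big|(y_\omega,W_\omega)-(y_{\omega'},W_{\omega'})\big|^{-\gamma}\lesssim d_c(y_\omega,y_{\omega'})^{-2}\,|y_\omega-y_{\omega'}|^{1-\gamma}.$$
We integrate this in $\omega,\omega'$ and split according to the dyadic sizes $\rho$ and $\delta$ of the two distances. By \eqref{mass}, each pair $(\rho,\delta)$ contributes $\lesssim\delta^{\,\varepsilon/3-2/(n-2)}$. For each $\delta$ there are $O(1+|\log\delta|)$ values of $\rho$, so the sum converges. Thus the law of $(y_\omega,W_\omega)$ almost surely has finite $\gamma$-energy.
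\end{proof}

We fix such a choice of the $c_i$.

\subsection{An auxiliary affine system}
\label{sectionAffine}
In this subsection the modes are indexed by $\JJ=\II\cup\{\mg,\mw\}$. The two extra modes will open a gate and write. A \emph{history} is a measurable map $u$ from $(-\infty,0]$ to the probability vectors on $\JJ$ such that
$$\eta(u):=\int_{-\infty}^0(u_\mg+u_\mw)\,dt\le4.$$
We write $u_\II=\sum_{i\in\II}u_i$.

\begin{definition}
A \emph{cascade} is a finite system of complex equations
$$\dot v_j=\sum_{i\in\JJ}u_i\big(\lambda_{ij}v_j+p_{ij}(v_1,\dots,v_{j-1})\big),$$
where the $p_{ij}$ are polynomials and $\operatorname{Re}\lambda_{ij}<0$ for $i\in\II$. A \emph{signal} is the real part of a polynomial in the $v_j$, evaluated along the bounded solution on $(-\infty,0]$.
\end{definition}

By variation of constants and induction on $j$, each history has exactly one bounded solution, with a bound independent of the history. Signals are therefore uniformly bounded and uniformly Lipschitz in time. Cascades can be joined with each other and with their complex conjugates. Hence polynomials in signals are signals, and they can be used as the terms $p_{ij}$ of further equations.

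\begin{lemma}
\label{linearization}
Any finitely many signals are affine functions of the unique bounded solution of a system
$$\dot p=\sum_{i\in\JJ}u_i(K_ip+k_i),\qquad p\in\RR^q,$$
in which $\langle K_ip,p\rangle<0$ for all $i\in\II$ and $p\ne0$.
\end{lemma}
\begin{proof}
Give the $v_j$ positive integer weights such that each $p_{ij}$ has weighted degree less than the weight of $v_j$. In mode $i$, the derivative of a nonconstant monomial is a multiple of that monomial plus terms of lower weighted degree. For $i\in\II$ the multiplier has negative real part. Let $p$ consist of the real and imaginary parts of all nonconstant monomials up to a sufficiently large weighted degree, where those of degree $j$ are multiplied by $\delta^j$. As $\delta\to0$ the couplings between different monomials tend to zero, which gives the inequality.
\end{proof}

The next lemma reads a point of $\Gamma$ from the history. The signal $P$ measures how far the history is from spelling a sequence of digits, and the error in the output is much smaller than $P$.

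\begin{lemma}
\label{reading}
For each integer $k\ge1$ there are a vector of signals $y^*$ and signals $W^*$ and $P\ge0$, all constant in the modes $\mg$ and $\mw$, with the following properties.
\begin{enumerate}
\item[(a)] For each history and each time there is $\omega$ with $|y^*-y_\omega|+|W^*-W_\omega|\lesssim P^k$.
\item[(b)] Along each history, $|\dot y^*|\lesssim P^k$ almost everywhere.
\item[(c)] The history $u^\omega$ that uses mode $\omega_j$ on $(-j-1,-j]$ gives $(y^*,W^*,P)=(y_\omega,W_\omega,0)$ at time $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
At time $t$, record the past as the path $\theta(s)=\big(\int_{t-s}^tu_i\big)_{i\in\II}$, $s\ge0$. It starts at the origin and its coordinates are nondecreasing. If all coordinates of $\lambda_1,\dots,\lambda_j\in\mathbb C^{\II}$ have negative real part, then
$$F(t)=\int_{0<s_1<\dots<s_j}\prod_{a=1}^je^{\lambda_a\cdot\theta(s_a)}\,d\theta_{i_a}(s_a)$$
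is bounded and satisfies
$$\dot F=\big((\lambda_1+\dots+\lambda_j)\cdot(u_i)_{i\in\II}\big)F+u_{i_1}F_1.$$
Here $F_1$ is the same integral without its first factor, and $F_1=1$ if $j=1$. So these iterated integrals are variables of a cascade, and they are constant in the modes $\mg,\mw$. They do not depend on the parametrization of $\theta$, and from now on we assume $\sum_i\theta_i(s)=s$.

\emph{Definition of the signals.} Adding a first coordinate equal to $1$, we regard $\Lambda_i(\rho)$ as a unipotent lower triangular matrix, polynomial in $\rho$, with $\Lambda_i(0)=I$. The products $\Lambda_i(r^j\rho)\cdots\Lambda_i(\rho)$ have bounded degree in $\rho$ and converge locally uniformly. Their limit $\Pi_i(\rho)$ is therefore a unipotent polynomial matrix, and $\Pi_i(\rho)=\Pi_i(r\rho)\Lambda_i(\rho)$. Put
$$f(x)=C\int_x^\infty r^s\sin^{20k}(\pi s)\,ds,\qquad\rho(\theta)=\rho_0\prod_{i\in\II}f(\theta_i),$$
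where $C$ is chosen so that $f(0)=1$. Then $f(x)$ is $r^x$ times a trigonometric polynomial of period $1$. Along the path $\theta$, solve
\begin{equation}
\label{transport}
d\zeta=-\sum_{i\in\II}\Pi_i(\rho)^{-1}\Pi_i'(\rho)\,\zeta\,\frac{\partial\rho}{\partial\theta_i}\,d\theta_i,
\end{equation}
starting from $(\alpha,Y,W)=(1,e_{n-1},0)$. The coefficient matrices are strictly lower triangular and $O(r^s)$. The series of successive approximations is finite, so the limit $\zeta^*=(\alpha^*,Y^*,W^*)$ as $s\to\infty$ is a constant plus a linear combination of the integrals above. Define $y^*=\alpha^*Y^*$ and
$$P=\int_0^\infty r^{s/(4k)}\sum_{i\ne i'}\sin^2(\pi\theta_i)\sin^2(\pi\theta_{i'})\,ds.$$
Since $s=\sum_i\theta_i$, this is also a signal.

\emph{Proof of (c).} For $u^\omega$, the path follows edges of the integer lattice in the directions $\omega_0,\omega_1,\dots$, so $P=0$. On the edge with index $j$, the number $\rho$ goes from $\rho_j$ to $\rho_{j+1}$ and $\Pi_{\omega_j}(\rho)\zeta$ is constant. Thus $\zeta$ is multiplied by $\Lambda_{\omega_j}(\rho_j)$, and $\zeta^*=\zeta_\omega$.

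\emph{Proof of (a).} Signals are bounded, so it suffices to treat $P\le\beta$ with $\beta>0$ small. Let $g(s)$ be the second largest of the numbers $\dist(\theta_i(s),\mathbb Z)$. This function is $1$-Lipschitz, and the sum in the definition of $P$ is at least $g(s)^4$. Integrating over $[s,s+g(s)/2]$ gives $g(s)^5\lesssim r^{-s/(4k)}\beta$. Let $S$ be the largest integer with $r^S\ge\beta^{2k}$. Then
\begin{equation}
\label{nearGrid}
g(s)\le\delta:=C'\beta^{1/10}\quad\text{on }[0,S].
\end{equation}

Let $\chi:\RR\to\RR$ send $[j-\delta,j+\delta]$ to $j$ for each integer $j$, be the identity at distance at least $2\delta$ from $\mathbb Z$, and interpolate linearly. Apply $\chi$ to each coordinate of $\theta|_{[0,S]}$. By \eqref{nearGrid}, the result is a monotone path with at most one noninteger coordinate at a time. It is therefore an initial part, of length $S+O(\delta)$, of the lattice path of some $\omega$. Since $f'$ vanishes to order $20k$ at the integers,
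$$|f\circ\chi-f|(x)+|(f\circ\chi)'-f'|(x)\lesssim\delta^{20k}r^x$$
almost everywhere. Hence the coefficients of \eqref{transport} along the two paths differ by $O(\delta^{20k}r^s)$ on $[0,S]$. The remaining parts of $\theta$ and of the lattice path contribute $O(r^S)$. Gronwall's inequality gives
\begin{equation}
\label{decoded}
|\zeta^*-\zeta_\omega|\lesssim\delta^{20k}+r^S\lesssim\beta^{2k}.
\end{equation}
Take $\beta=P$, or let $\beta\to0$ and use compactness if $P=0$.

\emph{Proof of (b).} Prolong the history by mode $i\in\II$ for time $\beta^k$. Each coordinate of $\theta(s)$ changes by at most $\beta^k$, so \eqref{nearGrid} and \eqref{decoded} hold for the new path too, with larger constants and some sequence $\omega'$. For integers $j\le S$, the point $\theta(j)$ is within $O(\delta)$ of the $j$-th vertex of both lattice paths. So $\omega$ and $\omega'$ share their first $S$ digits, and $\zeta^*$ has changed by $O(\beta^{2k})$. Its second derivative in a constant mode is bounded. By Taylor's formula, its first derivative in mode $i$ at the original time is $O(\beta^k)$. Finally, $\dot\zeta^*$ is the sum of these derivatives with weights $u_i$.
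\end{proof}

We now transfer $y^*$ to a chain of integrators. Let $H$ be the matrix that differs from $N$ only in its first row and has characteristic polynomial $(\lambda+2)^n$.

\begin{proposition}
\label{writing}
There are signals $\phi$ and $z$ with the following properties. For a history $u$, let $y$ be the bounded solution of
\begin{equation}
\label{filter}
\dot y=(1-u_\mg)(Hy+\phi e_1).
\end{equation}
Then, for every $\omega$,
\begin{equation}
\label{innerBarrier}
z(0)\le W_\omega+\eta(u)+C\,d_c(y(0),y_\omega)^2.
\end{equation}
If $u$ consists of $u^\omega$, followed by mode $\mg$ for time $1$ and mode $\mw$ for time $\log2$, then at its end $y=y_\omega$ and $z=W_\omega+\eta_0$, where $\eta_0=1+\log2$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{reading} with $k=4n$, and extend the cascade by
\begin{align*}
\dot a&=u_\mg-u_\II a,&\dot\tau&=(1-u_\mg)\big(1-\tau-(1-a)^k\big),\\
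\dot\ell&=u_\mg+u_\mw-u_\II\ell,&\dot P_1&=-P_1/k+V,
\end{align*}
where $V=\tau^2((1-a)^2+P)$. Note that $\ell(0)\le\eta(u)$. We have $P_1(0)=\int_{-\infty}^0e^{t/k}V\,dt$, and $V$ is nonnegative, bounded and Lipschitz. Therefore
\begin{equation}
\label{pastPenalty}
V(t)^2\lesssim e^{|t|/k}P_1(0).
\end{equation}

Let $\mathcal D=(1-\tau)\frac{d}{d\tau}$. By Hermite interpolation there is a row of polynomials $\Phi_n(\tau)$ that vanishes to order $k+n$ at $0$ and satisfies $\mathcal D^{n-j}\Phi_n(1/2)=e_j^T$ for $1\le j\le n$. Let $\Phi$ be the matrix whose $j$-th row is $\mathcal D^{n-j}\Phi_n$. Then $\Phi(1/2)=I$, both $\Phi$ and $\Phi'$ are divisible by $\tau^k$, and
\begin{equation}
\label{waveform}
\mathcal D\Phi=H\Phi+e_1\psi
\end{equation}
for some row of polynomials $\psi$. Define
$$\phi=\psi(\tau)y^*,\qquad J=(\tau-\tfrac12)^2+P+P_1,\qquad z=W^*+\ell-C_3J,$$
with $C_3$ to be chosen large.

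The error $e=y-\Phi(\tau)y^*$ is bounded and satisfies
$$\dot e=(1-u_\mg)He+(1-u_\mg)(1-a)^k\Phi'(\tau)y^*-\Phi(\tau)\dot y^*.$$
By Lemma \ref{reading}(b), the last two terms are $\lesssim|\tau|^k(|1-a|^k+P^k)\lesssim V^{k/2}$. The homogeneous equation has a propagator from $t$ to $0$ of norm $O(e^{-|t|})$. So \eqref{pastPenalty} gives
\begin{equation}
\label{tracking}
|e(0)|\lesssim\int_{-\infty}^0e^{-|t|}e^{|t|/4}P_1(0)^{k/4}\,dt\lesssim P_1(0)^n.
\end{equation}

Evaluate everything at time $0$, and suppose first that $J\le J_0$, where $J_0$ is a small constant. By Lemma \ref{reading}(a) and \eqref{tracking}, there is $\omega'$ with
$$y=\Phi(\tau)y_{\omega'}+O(J^n),\qquad W^*=W_{\omega'}+O(J).$$
By \eqref{waveform}, the curve $\tau\mapsto\Phi(\tau)y_{\omega'}$ solves \eqref{horizontal} with bounded coefficients near $\tau=1/2$, where it passes through $y_{\omega'}$. Together with \eqref{holder}, this gives $d_c(y,y_{\omega'})\lesssim|\tau-\frac12|+J\lesssim J^{1/2}$. Now \eqref{flatGraph} and the triangle inequality yield
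$$W^*\le W_\omega+C\,d_c(y,y_\omega)^2+CJ.$$
So \eqref{innerBarrier} holds if $C_3\ge C$. When $J>J_0$ it holds for large $C_3$ because $W^*$ and $W_\omega$ are bounded.

For the particular history in the statement, $\tau=0$ until mode $\mw$ begins. From then on $a=1$, $P=0$ and $\dot\tau=1-\tau$. Thus $V$ vanishes identically, and at the end $\tau=1/2$, $J=0$, $e=0$ and $\ell=\eta_0$. Lemma \ref{reading}(c) gives the stated values.
\end{proof}

\subsection{The bilinear system}
\label{sectionBilinear}
Apply Lemma \ref{linearization} to $\phi$ and $z$. We add a homogenizing coordinate $h$, so that they become linear functions $\phi(h,p)$ and $z(h,p)$. The state is
$$x=(h,p,y,c,b)\in\RR\times\RR^q\times\RR^n\times\RR\times\RR^n,\qquad d=q+2n+2,$$
and we put $Z(x)=z(h,p)+c$. For $i\in\JJ$, let $G_i$ be the matrix of the system
$$\dot h=0,\quad\dot p=K_ip+hk_i,\quad\dot y=Hy+\phi(h,p)e_1,\quad\dot c=-c,\quad\dot b=-b,$$
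except that $\dot y=0$ for $i=\mg$. Let $G_0$ be the matrix of the system in which $\dot c=h$ and the other coordinates are constant.

Write $\mathbf b_j$ for the unit vector of the coordinate $b_j$. Choose a basis $w_1,\dots,w_q$ of the subspace $\{h=0,\ y=0,\ b=0,\ Z=0\}$, and note that this subspace projects isomorphically onto the coordinate $p$. Let $\TT_1$ consist of the rank one maps
$$x\mapsto x_j\mathbf b_1\ \ (j\le d),\qquad x\mapsto b_j\mathbf b_{j+1}\ \ (j<n),\qquad x\mapsto b_nw_j\ \ (j\le q).$$
Let $\TT_2$ consist of the three maps $x\mapsto b_nw$, where $w$ is the unit vector of $h$, of $c$ or of $y_1$. The system $\Sigma_0$ has the following modes:
\begin{itemize}
\item \emph{basic modes:} $G_i$ for $i\in\II$, $G_\mg-LI$ and $G_\mw-LI$;
\item \emph{spreading modes:} $G_0+\mu T-LI$ for $T\in\TT_1\cup\{0\}$;
\item \emph{steering modes:} $\pm\mu T-LI$ for $T\in\TT_1\cup\TT_2$.
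\end{itemize}
We choose $L$ now and $\mu\in(0,1]$ later. All implicit constants below are independent of $\mu$.

The new coordinates have the following roles. The spreading modes reach $p$ only through the chain $b$, so a brief use of them has an effect of high order. They also shrink the state, and the counter $c$ makes up for this loss. The basic modes erase $c$, so it does not pay to spread before the writing is finished.

Write $x=(h,x')$. On $\{h=0\}$ the matrices $G_i$, $i\in\II$, are block triangular, and the diagonal blocks in each position have a common quadratic Lyapunov function. After giving $y$ a small weight and rescaling, we obtain a Euclidean norm on $x'$ and $\kappa>0$ such that $\frac{d}{dt}|x'|\le-\kappa(|x'|-|h|)$ in all these modes. Hence they do not increase the norm $\|x\|=\max\{|h|,|x'|\}$. Take $L\ge2$ so large that each of the other modes, without its term $-LI$, has operator norm at most $L/2$ for all $\mu\le1$. Then every trajectory satisfies
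\begin{equation}
\label{decay}
\|x(t)\|\le\exp\Big(-\frac L2\int_s^t(1-u_\II)\Big)\|x(s)\|\quad\text{for }s\le t.
\end{equation}

\begin{lemma}
\label{controllable}
The modes of $\Sigma_0$ generate the Lie algebra $\mathfrak{gl}(d,\RR)$. So do the modes of the system $\Sigma$ obtained by adding $I$ to each of them, and $\Sigma$ is controllable in $\RR^d\setminus\{0\}$.
\end{lemma}
\begin{proof}
For a matrix Lie algebra $\mathfrak g$, let $E(\mathfrak g)$ be the space of vectors $w$ such that $wv^T\in\mathfrak g$ for all $v$. It is $\mathfrak g$-invariant, since $[M,wv^T]=(Mw)v^T-w(v^TM)$. If $\mathfrak g$ is generated by $\TT_1\cup\TT_2$, then $E(\mathfrak g)$ contains $\mathbf b_1$. By invariance it contains every $\mathbf b_j$, and then all of $E=\{y_2=\dots=y_n=0\}$. The Lie algebra of either system contains $\TT_1\cup\TT_2$, by taking differences of steering modes. The only $G_\mw$-invariant subspace containing $E$ is $\RR^d$, so both algebras are $\mathfrak{gl}(d,\RR)$.

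Let $\mathcal S$ be the closure in ${\rm Gl}(d,\RR)$ of the positive multiples of the forward propagators. The matrices $M$ with $e^{tM}\in\mathcal S$ for all $t\ge0$ form a closed convex cone whose largest linear subspace is a Lie algebra, by the Lie product and commutator formulas. This cone contains $G_\mw$ and $\pm T$ for $T\in\TT_1\cup\TT_2$. It thus contains $G_\mw+K$ for every $K$ with range in $E$. So $\mathcal S$ contains the propagators of $\dot x=(G_\mw+K(t))x$ for continuous $K(t)$ with range in $E$.

Any two nonzero states can be joined by a smooth curve that avoids $0$ and satisfies $\dot y_{j+1}=y_j$ for $j<n$. Indeed, we can interpolate $y_n$ and its derivatives, and keep $(h,p,c,b)$ nonzero between the endpoints. Such a curve solves the equation above with $K=(\dot x-G_\mw x)x^T/(x^Tx)$. Hence forward orbits on the sphere are dense. Backward orbits have interior points, so $\widehat\Sigma$ is controllable.

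Finally, $G_1$ has a nonzero null vector, which grows like $e^t$ in $\Sigma$. Steer to its ray, wait long enough, and steer to the ray of the target. Then shrink to the target using $(1-L)I$, which is the average of two steering modes of $\Sigma$.
\end{proof}

The next proposition shows that the bound \eqref{innerBarrier} survives the addition of the new modes.

\begin{proposition}
\label{barrier}
The following holds if $\mu$ is small enough. Let $x$ be a bounded trajectory of $\Sigma_0$ on $(-\infty,0]$ with $|h|\le1$. Suppose that at time $0$ we have $h=e^{-L\eta'}$ and $y=hy_\omega$, for some $\eta'\le2$ and some $\omega$. Then at time $0$,
$$Z/h\le W_\omega+\eta'.$$
\end{proposition}
\begin{proof}
\emph{Normalization.} Let $\eta(t)=\int_{-\infty}^t(1-u_\II)$. It is finite by \eqref{decay}, since $x$ is bounded and $x(0)\ne0$. Consider any bounded curve that satisfies $\dot x=\sum_{i\in\II}u_iG_ix+O(1-u_\II)$. Its coordinate $h$ has a limit $\lambda$ at $-\infty$. Moreover $\frac d{dt}|x'|\le-\kappa(|x'|-|h|)+O(1-u_\II)$, so $|x'(t)|\le\sup_{s\le t}|h(s)|+O(\eta(t))$. Hence
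\begin{equation}
\label{limit}
\|x(t)\|\to|\lambda|\quad\text{as }t\to-\infty.
\end{equation}
For our trajectory, \eqref{decay} and \eqref{limit} give $\|x(t)\|\le|\lambda|e^{-L\eta(t)/2}$, with $|\lambda|\le1$. Since $\|x(0)\|\ge e^{-2L}$, we obtain $\lambda\ne0$ and $\eta(0)\le4$.

The curve $\tilde x=\lambda^{-1}e^{L\eta(t)}x$ is bounded by $e^{2L}$ and solves the system with the terms $-LI$ deleted. Let $\bar x$ be the bounded solution with $\bar h=1$ for the same control, when the terms $\pm\mu T$ are deleted as well. Applying \eqref{limit} to the difference shows that $\tilde x-\bar x\to0$ at $-\infty$.

\emph{The loss in the counter.} Let $u_B$, $u_S$ and $u_*$ be the total weights of the basic, spreading and steering modes. Put
$$\sigma(t)=\int_{-\infty}^t(u_S+u_*)\le4,\qquad\vartheta(t)=\int_t^0u_B,\qquad\delta=\sigma(0)-\bar c(0).$$
Since $\bar c(0)=\int e^{-\vartheta}u_S$, Fubini's theorem gives
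$$4\ge\delta=\int u_*+\int(1-e^{-\vartheta})u_S\ge\int(1-e^{-\vartheta})\,d\sigma=\int\sigma e^{-\vartheta}u_B,$$
where all integrals are over $(-\infty,0]$. Choose $t_1$ with $\vartheta(t_1)=1$. As $\sigma$ is nondecreasing, it follows that
\begin{equation}
\label{loss}
\int u_*\le\delta,\qquad\int_{t_1}^0\sigma(u_B+u_*)\lesssim\delta,\qquad\sigma\vartheta\lesssim\delta\ \text{ on }[t_1,0].
\end{equation}
In particular $\sigma(t_1)\lesssim\delta$.

The pair $(\bar p,\bar y)$ moves only in the basic modes. If time is measured in those modes only, it is the solution from Section \ref{sectionAffine} for a history that spends time $\eta(0)-\sigma(0)$ in $\mg$ and $\mw$. So \eqref{innerBarrier} gives
\begin{equation}
\label{unperturbed}
Z(\bar x(0))\le W_\omega+\eta(0)-\delta+C\,d_c(\bar y(0),y_\omega)^2.
\end{equation}
It remains to show that the terms $\pm\mu T$ gain less than $\delta$.

\emph{The effect of the rank one terms.} We have $\dot{\tilde b}_1=-u_B\tilde b_1+O(\dot\sigma)$ and $\dot{\tilde b}_{j+1}=-u_B\tilde b_{j+1}+O(|\tilde b_j|\dot\sigma)$. By induction, $|\tilde b_j(t)|\lesssim\sigma(t)^j$. Let $\Delta$ consist of the coordinates $(h,p,y,c)$ of $\tilde x-\bar x$. It solves the same linear equation as those coordinates of $\bar x$, with a forcing term $O(\mu\sigma^n\dot\sigma)$. That equation has uniformly bounded propagators, so
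\begin{equation}
\label{difference}
|\Delta(t)|\lesssim\mu\,\sigma(t)^n.
\end{equation}

The functions $h$, $y$ and $Z$ vanish on the ranges of the maps in $\TT_1$. Thus only the steering modes change $\Delta_h$, and
\begin{equation}
\label{errorH}
|\Delta_h(t)|\lesssim\mu\delta\quad\text{for all }t\le0.
\end{equation}
Since $Z(G_0x)=h$, we also have $\big|\frac d{dt}Z(\Delta)\big|\lesssim u_B|\Delta|+u_S|\Delta_h|+\mu u_*$. We integrate from $t_1$ and use \eqref{loss}, \eqref{difference} and \eqref{errorH} to get
\begin{equation}
\label{errorZ}
|Z(\Delta(0))|\lesssim\mu\delta.
\end{equation}
Next, $H-N$ has range in $\RR e_1$, so
$$\dot\Delta_y=(u_\II+u_\mw)N\Delta_y+O\big(\mu\sigma^n(u_B+u_*)\big)e_1.$$
The $j$-th coordinate of $e^{sN}e_1$ is $s^{j-1}/(j-1)!$. Variation of constants from $t_1$ therefore gives, for $1\le j\le n$,
\begin{equation}
\label{errorY}
|\Delta_{y_j}(0)|\lesssim\mu\sigma(t_1)^n+\mu\int_{t_1}^0\vartheta^{j-1}\sigma^n(u_B+u_*)\lesssim\mu\delta^j.
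\end{equation}
In the last step we used \eqref{loss}, which implies $\vartheta^{j-1}\sigma^n\lesssim\delta^{j-1}\sigma$.

\emph{Conclusion.} Evaluate everything at time $0$. By \eqref{errorH}, $\tilde h=1+O(\mu\delta)$, and by hypothesis $\tilde y=\tilde hy_\omega$. Scaling is allowed in \eqref{horizontal}, so $d_c(\tilde y,y_\omega)\lesssim\mu\delta$. By \eqref{errorY} and \eqref{holder}, $d_c(\bar y,\tilde y)\lesssim\mu^{1/n}\delta$. Also $e^{-L\eta'}=\lambda e^{-L\eta(0)}\tilde h$ with $|\lambda|\le1$, which gives $\eta(0)\le\eta'+O(\mu\delta)$. Combining these estimates with \eqref{unperturbed} and \eqref{errorZ},
$$\frac{Z(x)}h=\frac{Z(\tilde x)}{\tilde h}=Z(\bar x)+O(\mu\delta)\le W_\omega+\eta'-\delta+C\mu^{1/n}\delta.$$
It suffices to take $C\mu^{1/n}\le1$.
\end{proof}

\begin{theorem}
\label{mainTheorem}
For every $\varepsilon>0$ there are $d$, $m$ and a system \eqref{system}, with $U$ a simplex, that has the following properties.
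\begin{enumerate}
\item[(a)] The matrices $A,B_1,\dots,B_m$ generate $\mathfrak{gl}(d,\RR)$, and the system is controllable in $\RR^d\setminus\{0\}$. In particular, it has an eigenset.
\item[(b)] Every eigenset $D$ is a star set and satisfies $\dim_H\partial D>d-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Sigma$ from Lemma \ref{controllable}, with $\mu$ as in Proposition \ref{barrier}. Part (a) follows from that lemma and \cite{Viscovini}. Since $\Sigma$ and $\Sigma_0$ have the same eigensets, we prove (b) for $\Sigma_0$.

Let $D$ satisfy \eqref{eigenset}. By \eqref{decay}, $R\le0$. The span of $D$ is invariant under all modes, so it is $\RR^d$ and $h$ does not vanish identically on $D$. The modes in $\II$ preserve $h$, so $R=0$. Consequently $D$ is invariant, and each of its points is the end of a trajectory on $(-\infty,0]$ that stays in $D$. Since $-LI$ is an average of two modes, $D$ is a star set. Multiplying $D$ by a nonzero scalar, we may assume that $|h|\le1$ on $D$ and that $h=1$ at some point of $D$.

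Fix $\omega$. Start at that point, apply $u^\omega|_{[-j,0]}$ and let $j\to\infty$. The modes in $\II$ contract differences in $\{h=1\}$, so $D$ contains the endpoint of the bounded solution for $u^\omega$ with $h=1$. Continue with $\mg$ and $\mw$ as in Proposition \ref{writing}. We obtain $e^{-L\eta_0}x_\omega\in D$, where
$$x_\omega=(1,p_\omega,y_\omega,0,0),\qquad Z(x_\omega)=W_\omega+\eta_0.$$

Now apply spreading modes in the following order. Use $Tx=h\mathbf b_1$ for time $t_1$, then $Tx=b_{j-1}\mathbf b_j$ for time $t_j$ with $j=2,\dots,n$, then $Tx=b_nw_j$ for time $s_j$ with $j=1,\dots,q$, and finally $T=0$ for time $s_0$. Take all these times positive, with sum $\sigma<2-\eta_0$. With $\eta'=\eta_0+\sigma$, the point reached satisfies
$$h=e^{-L\eta'},\qquad y/h=y_\omega,\qquad Z/h=W_\omega+\eta',$$
$$b_j/h=\mu^jt_1\cdots t_j,\qquad p/h=p_\omega+\mu\,(b_n/h)\sum_{j=1}^qs_j\,p(w_j).$$
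It belongs to $D$. By Proposition \ref{barrier}, any increase of its coordinate $c$ takes it out of $D$. So it lies in $\partial D$.

On the half-space $\{h>0\}$ put $\eta'=-L^{-1}\log h$ and use the smooth coordinates
$$\big((y/h,\ Z/h-\eta'),\ (\eta',\ p/h,\ b/h)\big)\in\RR^{n+1}\times\RR^{d-n-1}.$$
The first component of our boundary point is $(y_\omega,W_\omega)$. As the $n+q+1$ times vary, the second component fills an open set, because one can solve smoothly for $t_1,\dots,t_n$, then for $s_1,\dots,s_q$, and then for $s_0$.

For a closed ball $\mathcal B\subset\RR^{d-n-1}$ with rational center and positive rational radius, let $\Gamma_{\mathcal B}$ be the compact set of all $\gamma\in\Gamma$ such that $\{\gamma\}\times\mathcal B\subset\partial D$ in these coordinates. We have shown that these countably many sets cover $\Gamma$. By Proposition \ref{dimensionGamma}, one of them has dimension greater than $n+1-\varepsilon$. Therefore
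$$\dim_H\partial D\ge\dim_H(\Gamma_{\mathcal B}\times\mathcal B)>(n+1-\varepsilon)+(d-n-1)=d-\varepsilon.$$
\end{proof}

The next proposition shows that the conclusion cannot be strengthened to $\dim_H\partial D=d$.

\begin{proposition}
\label{upperBound}
Let $\Sigma$ be any system \eqref{system} with $\widehat\Sigma$ accessible. Then $\Sigma$ has an eigenset that is a star set, and each such eigenset $D$ satisfies $\dim_H\partial D<d$.
\end{proposition}
\begin{proof}
For existence, take an eigenset given by \cite{Viscovini} and multiply it by $[0,1]$.

Let $\mathcal M$ consist of $-I$ and the matrices $A+\sum_iu_iB_i-RI$ with $u\in U$. Then $e^{tM}D\subset D$ for $M\in\mathcal M$ and $t\ge0$. Let $G$ be the connected Lie group whose Lie algebra $\mathfrak g$ is generated by $\mathcal M$, and let $l=\dim G$. The rank condition on the sphere and $I\in\mathfrak g$ imply that $\mathfrak gx=\RR^d$ for all $x\ne0$.

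By the proof of Krener's accessibility theorem \cite[Chapter 3]{Jurdjevic}, there are $M_1,\dots,M_l\in\mathcal M$ such that the analytic map $\Theta:\RR^l\to G$, $\Theta(t)=e^{t_lM_l}\cdots e^{t_1M_1}$, has full rank at some point. Hence there are a vector $t^0$ with positive coordinates and an integer $k\ge1$ such that the Jacobian at $\rho t^0$ has absolute value $\gtrsim\rho^k$ for small $\rho>0$. Put $g=\Theta(\rho t^0)$. The first and second derivatives of $\Theta$ are bounded near $0$. So the inverse function theorem shows that $\Theta$ maps a ball of radius $\asymp\rho^k$ in the positive orthant onto a set containing a ball of radius $\asymp\rho^{2k}$ around $g$. Thus there is an open symmetric neighborhood $V$ of the identity, of radius $\asymp\rho^{2k}$, with $gVD\subset D$ and $VgD\subset D$.

Let $x\in\partial D\setminus\{0\}$. Then $Vx\subset g^{-1}D$. Moreover $Vx$ does not meet $gD$, since otherwise $x$ would belong to the open subset $VgD\setminus\{0\}$ of $D$. The set $Vx$ contains a Euclidean ball around $x$ of radius $\asymp\rho^{2k}|x|$. Since $gD\subset D\subset g^{-1}D$,
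$$\vol(g^{-1}D\setminus gD)=(\det g^{-1}-\det g)\vol D\lesssim\rho.$$
So for each $a>0$, the $\delta$-neighborhood of $\partial D\cap\{|x|\ge a\}$ has volume $O(\delta^{1/(2k)})$. It follows that $\dim_H\partial D\le d-1/(2k)$.
\end{proof}

The last example shows why Proposition \ref{upperBound} concerns star sets, and why it matters that Theorem \ref{mainTheorem} covers every eigenset.

\begin{example}
Let $d=2$, let $A$ generate the rotations of the plane, and let $B_1=0$. Then $\widehat\Sigma$ is accessible, and every nonempty compact union of circles centered at the origin is an eigenset. If the radii form a Cantor set of positive measure, the boundary has positive area. However, the unit disc is an eigenset of the same system, so the irregular boundary can be avoided here. For the systems of Theorem \ref{mainTheorem} it cannot.
\end{example}

\end{document}
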